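# The Exact Stepsize Condition for Networked Actor-Critic with Gaussian Policies

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Actor-critic methods on unbounded state spaces are often justified by assuming that every fixed policy induces a geometrically ergodic chain. We determine which stepsizes make this assumption sufficient for the decentralized algorithm of Zhang, Yang, and Başar. We consider Gaussian policies with a compact convex parameter set, bounded rewards, an unprojected linear critic with bounded features, and monotone two-time-scale stepsizes under mild regularity conditions. We give a condition on the actor stepsizes $\alpha_t$ and critic stepsizes $\beta_t$ that is necessary and sufficient for the algorithm to track its limiting ODE on every instance. For schedules built from powers of $t$ and $\log t$, it reads $t\alpha_t(\sum_{u\le t}\beta_u)^{1/2}\to0$. Sufficiency needs no Lyapunov function common to the policies. Whenever the condition fails, as it does for all pure power laws, we construct an instance on which, with high probability, the critic diverges, the actor oscillates forever, and the return is below that of every fixed policy in the class.**

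## I. Introduction

In networked multi-agent reinforcement learning (MARL), agents with private rewards maximize their averaged return by exchanging messages with neighbors. Zhang, Yang, and Başar [1] carried this framework from finite spaces [2] to continuous ones, by combining a consensus-based temporal-difference (TD) critic with the expected policy gradient (EPG) of [3]. Their only stability assumption is that each *fixed* policy induces a geometrically ergodic chain. They state almost sure convergence for standard two-time-scale stepsizes.

During learning, however, the policy is never fixed. On an unbounded state space, it may change substantially within one excursion of the state. The critic is meanwhile trained on data far from stationarity, so it may grow, and a growing critic accelerates the actor. Stability therefore involves both stepsize sequences.

Our contribution has three parts, all under Assumptions 1–5 below. First, we bound the signal that the critic can pass to the actor, without using ergodicity. Second, we derive a stepsize condition under which the algorithm tracks its ODE. Third, we construct a counterexample for every schedule that violates the condition. The schedule $(\beta_t,\alpha_t)=(t^{-0.65},t^{-0.85})$ used in [1] violates it, so Theorem 3 of [1] does not hold as stated. Even slowing the actor to $1/(t\log t)$ does not repair this schedule. The fixed-policy result of [1] and the finite-space results of [2] are not affected.

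The closest positive results assume more uniformity or conclude less. Konda and Tsitsiklis [4] analyze actor-critic on general spaces with a drift function common to all policies. The results of [5], [6] let the drift constants depend on the parameter but keep a common function. Chimisov, Łatuszyński, and Roberts [7] allow local drift functions, and modify the algorithm to adapt only in a set where these are bounded. We borrow their use of a finite cover and a common sublevel set. Comte et al. [8] use a local Lyapunov function to obtain convergence near an optimum with high probability. It is also known that adaptation can destabilize individually ergodic kernels; see [9] and the adversarial examples in [10]. To our knowledge, an exact stepsize condition, and the role of the critic in it, have not been identified before.

## II. Preliminaries

### A. Networked MDP with Gaussian Policies

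There are $N$ agents and a Borel state space $\mathcal S\subseteq\mathbb R^d$. At time $t\ge1$, the agents observe $s_t$ and independently draw $a_t^i\sim\pi_{\theta_t^i}(\cdot\,|\,s_t)$. Given the past, $s_{t+1}$ has law $p(\cdot\,|\,s_t,a_t)$, and the reward $r^i_{t+1}$ has mean $R^i(s_t,a_t)$. A bar denotes an average over agents. We write $\pi_\theta=\prod_i\pi_{\theta^i}$ for $\theta\in\Theta=\prod_i\Theta^i$.

**Assumption 1.** *Each $\Theta^i$ is compact and convex, and $\pi_{\theta^i}(\cdot\,|\,s)=\mathcal N(\eta_{\theta^i}(s),\Sigma^i)$ with fixed $\Sigma^i\succ0$. The Jacobian $\nabla_{\theta^i}\eta_{\theta^i}(s)$ is bounded and Lipschitz in $\theta^i$, uniformly in $s$.*

A Gaussian integral then gives a constant $\kappa$ such that

$$\int\frac{\pi_\theta(a|s)^2}{\pi_\vartheta(a|s)}\,da\le e^{\kappa|\theta-\vartheta|^2}\quad\text{for all }s,\theta,\vartheta.\tag{1}$$

In particular, $\pi_\theta(\cdot|s)$ is Lipschitz in $\theta$ in total variation, uniformly in $s$.

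### B. Ergodicity of Fixed Policies

Let $P_\theta$ be the state kernel under $\pi_\theta$. We use geometric ergodicity in its drift form [11].

**Assumption 2.** *For each $\theta$, there are an invariant law $\rho_\theta$, a measurable $V_\theta:\mathcal S\to[1,\infty)$, and constants $\lambda_\theta\in(0,1)$, $b_\theta<\infty$ such that, for all $s$ and $n$,*

$$P_\theta V_\theta\le\lambda_\theta V_\theta+b_\theta,\qquad \|P_\theta^n(s,\cdot)-\rho_\theta\|_{\rm TV}\le b_\theta V_\theta(s)\lambda_\theta^n .$$

Nothing is assumed about how these objects depend on $\theta$. We write $\mathbb E_\theta$ for expectation along the stationary trajectory under $\pi_\theta$. The return is $J(\theta)=\mathbb E_\theta\bar r_{t+1}$.

## III. The Actor-Critic Algorithm and Its Limit

Let $\phi(s,a)\in\mathbb R^K$ be the critic features, $\phi_t=\phi(s_t,a_t)$, and $\Delta\phi_t=\phi_{t+1}-\phi_t$. With consensus matrices $W_t$ and deterministic initial values, the algorithm of [1] is

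$$\begin{aligned}
\mu^i_{t+1}&=\mu^i_t+\beta_t(r^i_{t+1}-\mu_t^i),\\
\tilde\omega_t^i&=\omega_t^i+\beta_t\big(r^i_{t+1}-\mu^i_t+\Delta\phi_t^\top\omega_t^i\big)\phi_t,\qquad \omega^i_{t+1}=\textstyle\sum_jW_t(i,j)\,\tilde\omega^j_t,\\
\theta^i_{t+1}&=\Gamma^i(\theta^i_t+\alpha_t\hat I^i_t),\qquad \hat I_t^i=D^i_{\theta_t}(s_t,a_t^{-i})\,\omega_t^i .
\end{aligned}\tag{2}$$

Here $\Gamma^i$ is the Euclidean projection onto $\Theta^i$, and

$$D^i_\theta(s,a^{-i})=\int\nabla_{\theta^i}\pi_{\theta^i}(a^i|s)\,\phi(s,a)^\top da^i .$$

Let $\mathcal F_t$ contain everything generated before $a_t$. Thus $s_t,\theta_t$ are $\mathcal F_t$-measurable, and $\phi_t,\omega_t^i,r^i_{t+1}$ are $\mathcal F_{t+1}$-measurable.

Let $\omega_\theta$ solve $\mathbb E_\theta[(\bar r_{t+1}-J(\theta)+\Delta\phi_t^\top\omega)\phi_t]=0$. Section V-C shows that it exists and is unique. Put $h^i(\theta)=\mathbb E_\theta[D^i_\theta]\,\omega_\theta$. The limiting ODE of [1] is $\dot\theta=h(\theta)$ projected onto $\Theta$. Its solutions are the Lipschitz curves in $\Theta$ satisfying, at almost every time,

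$$(h(\theta)-\dot\theta)^\top(z-\theta)\le0\quad\text{for all }z\in\Theta.\tag{3}$$

**Definition 1.** *The algorithm* tracks its ODE *if the following hold almost surely.*

- *(T1) $\bar\mu_t-J(\theta_t)\to0$, and $\omega^i_t-\omega_{\theta_t}\to0$ for all $i$.*
- *(T2) Interpolate the points $\theta_t$ linearly at the times $\sum_{u<t}\alpha_u$. Every sequence of shifts of this curve by times tending to infinity has a subsequence converging locally uniformly to a solution of (3).*
- *(T3) $n^{-1}\sum_{t\le n}(\bar r_{t+1}-J(\theta_t))\to0$.*

In particular, if all solutions of (3) converge uniformly to a point $\theta^*$, then (T2) gives $\theta_t\to\theta^*$.

## IV. Convergence and Divergence Results

We need three more assumptions.

**Assumption 3.** *Rewards and features are uniformly bounded. For every $\theta$ and $x\ne0$, $\phi^\top x$ is not almost surely constant under the stationary law.*

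**Assumption 4.** *Each $W_t$ is nonnegative and row stochastic. Conditionally on everything generated before it, including $\tilde\omega_t$, its mean is column stochastic and the mean of $W_t^\top\Pi W_t$ has spectral norm at most $q^2$. Here $q\in(0,1)$ is fixed and $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/N$.*

**Assumption 5.** *The sequences $\alpha_t,\beta_t\in(0,1]$ are nonincreasing, $\sum_t\alpha_t=\infty$, and $\alpha_t=o(\beta_t)$. Also, $\sup_t\beta_t/\beta_{2t}<\infty$, and $\beta_t=O(t^{-\gamma})$ for some $\gamma\in(1/2,1)$.*

Define

$$\tau_n=\sum_{t\le n}\beta_t,\qquad \nu_t=\frac1{t\alpha_t},\qquad \Lambda=\sup_n\frac{\nu_n^2+\sum_{t\le n}\beta_t\nu_t^2}{\tau_n^2}.\tag{4}$$

A gradient of size $\nu_t$ moves the actor at speed $1/t$. The first result limits the gradients that the critic can supply.

**Theorem 1.** *Let Assumptions 1, 4, and 5 hold, and let rewards and features be bounded. Then there is a deterministic $C$ such that, for all $i$ and $n$,*

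$$|\omega_n^i|\le C\tau_n,\qquad \mathbb E\sum_{t\le n}\beta_t|\hat I_t|^2\le C\tau_n^2 .$$

Thus $\Lambda<\infty$ says that gradients of size $\nu_t$ are compatible with both bounds. The next two theorems show that this alone decides whether tracking is guaranteed.

**Theorem 2.** *Under Assumptions 1–5, if $\Lambda=\infty$, then the algorithm tracks its ODE from every initial condition.*

**Theorem 3.** *Let Assumption 5 hold with $\Lambda<\infty$, and let $\varepsilon>0$. There is an instance satisfying Assumptions 1–4, with $N=K=1$, $\Theta=[-2,2]$, and $\pi_\theta=\mathcal N(\theta,1)$, that has the following properties.*

- *(a) $\|P_\theta^n(s,\cdot)-\rho_\theta\|_{\rm TV}\le M(s)\lambda^n$, with $M(s)<\infty$ and $\lambda<1$ independent of $\theta$.*
- *(b) The interval $[-\frac12,\frac12]$ contains all maximizers of $J$. All solutions of (3) enter it by a common finite time and remain there.*
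- *(c) Start from a suitable state of positive stationary probability, with $\mu_1=\omega_1=0$ and any $\theta_1$. With probability at least $1-\varepsilon$, the state tends to infinity, $\liminf_t\omega_t/\tau_t>0$, the actor visits both $-2$ and $2$ infinitely often, and*

$$\lim_n\frac1n\sum_{t\le n}r_{t+1}<\min_{\theta\in\Theta}J(\theta).$$

The instance depends on the stepsizes and has countably many states. Appending a uniform coordinate, resampled at each step, makes the state continuous. Adding agents with the same rewards and initial critics, irrelevant actions, and singleton $\Theta^i$ extends it to any $N$ and any network.

**Corollary 1.** *Let $\beta_t\asymp t^{-a}(\log t)^{-a'}$ and $\alpha_t\asymp t^{-b}(\log t)^{-b'}$ satisfy Assumption 5. Tracking holds on every instance satisfying Assumptions 1–4 if and only if $t\alpha_t\sqrt{\tau_t}\to0$, that is,*

$$a=b=1\quad\text{and}\quad a'+2b'>1 .$$

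*Every such schedule has $\sum_{t\le n}\alpha_t=o((\log n)^{2/3})$.*

For example, $(\beta_t,\alpha_t)=(1/t,\,1/(t\log t))$ is safe, whereas $((\log t)/t,\,1/(t\log t))$ is not. Within this family, a universal guarantee lets the actor cover only $o((\log n)^{2/3})$ units of ODE time in $n$ steps.

Less regular schedules can do better. Take the schedule of [1], choose integers $t_1\ge2$ and $t_{k+1}\ge t_k^2$ as sparse as desired, and lower $\alpha_t$ to $t_k^{-1.7}$ on $[t_k,t_k^2)$. Assumption 5 still holds, and $\nu_{t_k}/\tau_{t_k}\asymp t_k^{0.35}\to\infty$. Theorem 2 therefore applies, with no extra communication or knowledge of the model.

## V. Proofs

Positive constants $C,c$ may change from line to line. Assumption 5 gives $\sum_t\beta_t^2<\infty$ and $\beta_t\tau_t=O(t^{1-2\gamma})$. It also gives $\tau_{Mt}\le M\tau_t$ and $\beta_t\le C_M\beta_{Mt}$ for positive integers $M$.

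### A. Proof of Theorem 1

Put $A_t=\phi_t\Delta\phi_t^\top$ and $\Phi_{u,t}=(\mathrm{Id}+\beta_{t-1}A_{t-1})\cdots(\mathrm{Id}+\beta_uA_u)$. The first lemma is a pathwise potential argument, in the spirit of the worst-case analysis of TD in [12].

**Lemma 1.** *Let $(\phi_t)$ be any bounded sequence, and let $\mathcal E_t(x)=|x|^2-\beta_t(\phi_t^\top x)^2$. Then*

$$\mathcal E_{t+1}(x+\beta_tA_tx)\le\mathcal E_t(x)-\beta_t(\Delta\phi_t^\top x)^2+\epsilon_t|x|^2,\tag{5}$$

*where $\epsilon_t=C(\beta_t^2+\beta_t-\beta_{t+1})$ is summable. Moreover, $\|\Phi_{u,t}\|\le C$ for all $u\le t$. The constants depend only on $(\beta_t)$ and the feature bound.*

*Proof.* Let $v=\phi_t^\top x$ and $v'=\phi_{t+1}^\top x$. Then

$$2x^\top A_tx=v'^2-v^2-(v'-v)^2.\tag{6}$$

Hence the left side of (5) equals

$$\mathcal E_t(x)-\beta_t(v'-v)^2+(\beta_t-\beta_{t+1})v'^2+O(\beta_t^2|x|^2).$$

This proves (5). For large $t$ we have $|x|^2/2\le\mathcal E_t(x)\le|x|^2$, so each step multiplies the potential by at most $1+2\epsilon_t$. This bounds $\Phi_{u,t}$. ∎

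*Growth and consensus.* Let $\Omega_t,\tilde\Omega_t$ have rows $(\omega_t^i)^\top,(\tilde\omega_t^i)^\top$. Let $\xi_t=(r^i_{t+1}-\mu^i_t)_i$, which is bounded, and $W_{u,t}=W_{t-1}\cdots W_u$. All agents share $A_t$, so

$$\Omega_t=W_{1,t}\Omega_1\Phi_{1,t}^\top+\sum_{u<t}\beta_uW_{u,t}\,\xi_u\phi_u^\top\Phi_{u+1,t}^\top .\tag{7}$$

Row stochasticity and Lemma 1 give $|\omega^i_t|\le C\tau_t$.

Since $\Pi W_t=\Pi W_t\Pi$, Assumption 4 gives the usual contraction $\mathbb E\|\Pi W_{u,t}\|_F^2\le Nq^{2(t-u)}$ (cf. [2]). Applying Minkowski's inequality to (7) yields

$$\|\Pi\Omega_t\|_{L^2}\le Cq^t+C\sum_{u<t}\beta_uq^{t-u}\le C\big(q^{t/2}+\beta_{\lceil t/2\rceil}\big)\le C\beta_t .$$

The same bound follows for $\Pi\tilde\Omega_t$. Since $\sum_t\beta_t^2<\infty$, we get $\Pi\Omega_t\to0$ almost surely.

The average $x_t=\bar\omega_t$ satisfies

$$x_{t+1}=x_t+\beta_tA_tx_t+\beta_t\bar\xi_t\phi_t+e_t,\qquad e_t=\tfrac1N(\Pi\tilde\Omega_t)^\top(W_t^\top\mathbf 1-\mathbf 1).\tag{8}$$

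The $e_t$ are martingale differences with $\mathbb E|e_t|^2\le C\beta_t^2$, so $\sum_te_t$ converges almost surely.

*The gradient bound.* The last two terms of the recursion in (8) change $\mathcal E_{t+1}$ by at most $C\tau_t(\beta_t+|e_t|)$. Summing (5) and using $|x_t|\le C\tau_t$ gives

$$\mathbb E\sum_{t\le n}\beta_t(\Delta\phi_t^\top x_t)^2\le C\tau_n^2.\tag{9}$$

The score of $\pi_{\theta^i}$ has mean zero and bounded second moment. We may therefore subtract the constant $\phi_t^\top x_t$ inside the EPG integral at time $t+1$. By Cauchy–Schwarz,

$$|D^i_{\theta_{t+1}}(s_{t+1},a^{-i}_{t+1})\,x_t|^2\le C\,\mathbb E\big[(\Delta\phi_t^\top x_t)^2\,\big|\,\mathcal F_{t+1},a_{t+1}^{-i}\big].$$

Finally, $D^i$ is bounded and $\|\omega^i_{t+1}-x_t\|_{L^2}\le C\beta_t\tau_t\le C$. Thus $\mathbb E|\hat I_{t+1}|^2\le C+C\,\mathbb E(\Delta\phi_t^\top x_t)^2$, and (9) completes the proof. ∎

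### B. Averaging Without a Common Drift Function

The next bound is standard; see [13] for stronger inequalities. We prove it to record its dependence on the initial state.

**Lemma 2.** *Under Assumption 2, fix $\vartheta\in\Theta$ and $\varepsilon\in(0,1)$. There are $C,c>0$ such that, for all $s,n$ and $|g|\le1$, the $P_\vartheta$-chain with $s_1=s$ satisfies*

$$\mathbb P\Big(\Big|\frac1n\sum_{u\le n}g(s_u)-\rho_\vartheta(g)\Big|>\varepsilon\Big)\le CV_\vartheta(s)e^{-cn}.$$

*Proof.* Drop the subscript $\vartheta$. Let $Y$ be the average of $g(s_u)-\rho(g)$ over $u\le n_0$. Then $|Y|\le2$ and $\mathbb EY\le CV(s)/n_0$. Also, $P^{n_0}V\le\lambda V+b/(1-\lambda)$. Take $0<\zeta\le1/3$ and $L\ge1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb E\big[e^{\zeta(Y-\varepsilon/2)}(L+V(s_{n_0+1}))\big]\le L\Big(1-\frac{\zeta\varepsilon}2+9\zeta^2\Big)+\frac{e^{2\zeta}b}{1-\lambda}+\Big(e^{2\zeta}\lambda+\frac{CL}{n_0}\Big)V(s).$$

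Choose $\zeta$ small, then $L$ large, then $n_0$ large. The right side is then at most $r(L+V(s))$ for some $r<1$. By iteration and Markov's inequality, the average over $k$ blocks exceeds $\varepsilon/2$ with probability at most $2r^kV(s)$. An incomplete block contributes at most $2n_0/n$, which is below $\varepsilon/2$ for large $n$. Apply this to $\pm g$, and enlarge $C$ to cover small $n$. ∎

Call a sequence $(X_t)$ *negligible* if, for each of the weights $w_t=\alpha_t,\ \beta_t,\ 1/t$ and each $T>0$,

$$\max\Big\{\Big|\sum_{u=t}^nw_uX_u\Big|:\ \sum_{u=t}^nw_u\le T\Big\}\to0\quad\text{as }t\to\infty .$$

This is the noise condition of Kushner and Clark [14]. Sequences tending to zero are negligible. Since $\sum_tw_t^2<\infty$, bounded martingale differences are almost surely negligible.

**Lemma 3.** *Under Assumptions 1 and 2, $\rho_\theta$ is continuous in total variation. Suppose also that Assumption 5 holds and that, almost surely,*

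$$|\theta_{t+1}-\theta_t|\log^2t\to0,\qquad \liminf_{t\to\infty}\sum_{u=t}^{Mt}|\theta_{u+1}-\theta_u|=0\ \text{ for every integer }M\ge2.\tag{10}$$

*Let $f_\theta(s)$ be bounded, measurable, and continuous in $\theta$ uniformly in $s$. Then $X_t=f_{\theta_t}(s_t)-\rho_{\theta_t}(f_{\theta_t})$ is almost surely negligible.*

*Proof.* Assume $|f|\le1$ and fix $\varepsilon<1/8$.

*Change of measure.* For $\vartheta\in\Theta$, take $c$ from Lemma 2. Let $B_\vartheta$ be a ball in $\Theta$ around $\vartheta$, with radius $\delta_\vartheta$ so small that $\kappa\delta_\vartheta^2\le c/2$ and $|f_\theta-f_\vartheta|\le\varepsilon$ on it. Given $t,n$, let $S$ be the event that $\theta_u\in B_\vartheta$ for $t\le u<t+n$, and put

$$Z=\prod_{u=t}^{t+n-1}\frac{\pi_{\theta_u}(a_u|s_u)}{\pi_\vartheta(a_u|s_u)} .$$

Under $d\mathbb P'=Z^{-1}d\mathbb P$, the states in this window form a $P_\vartheta$-chain. Successive conditioning and (1) give $\mathbb E'[Z^21_S\,|\,\mathcal F_t]\le e^{cn/2}$. By Cauchy–Schwarz and Lemma 2, for $|g|\le1$,

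$$\mathbb P\Big(S,\ \Big|\frac1n\sum_{u=t}^{t+n-1}g(s_u)-\rho_\vartheta(g)\Big|>\varepsilon\ \Big|\ \mathcal F_t\Big)\le CV_\vartheta(s_t)^{1/2}e^{-cn/4}.\tag{11}$$

This also applies to a constant parameter $\theta\in B_\vartheta$. Letting $n\to\infty$ gives $|\rho_\theta(g)-\rho_\vartheta(g)|\le\varepsilon$, which proves continuity.

*A finite cover.* Cover $\Theta$ by finitely many of these balls with their radii halved. Denote the centers by $\vartheta_j$ and the smallest halved radius by $\delta$. Put $U=\sum_jV_{\vartheta_j}^{1/2}$. Choose a sublevel set $\mathcal U$ of $U$ with $\rho_{\vartheta_j}(\mathcal U)\ge7/8$ for all $j$.

By (1) and Cauchy–Schwarz, $P_\theta V_{\vartheta_j}^{1/2}\le C(P_{\vartheta_j}V_{\vartheta_j})^{1/2}$. Hence $P_\theta U\le C_0U$ for some $C_0\ge1$ and all $\theta$. Markov's inequality and Borel–Cantelli give $U(s_t)\le(2C_0)^t$ for all large $t$, almost surely.

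Call $(t,n)$ *bad* if the event in (11) occurs for some center $\vartheta_j$ and some $g\in\{f_{\vartheta_j},1_{\mathcal U}\}$. Its conditional probability is at most $CU(s_t)e^{-c_1n}$ for some $c_1>0$. Choose $M$ with $2C_0e^{-c_1(M-1)}<1$, and put $\ell_t=\lceil\log^2t\rceil$. By Borel–Cantelli, almost surely, for all large $t$:

- (i) $(t,(M-1)t)$ is not bad;
- (ii) if $s_t\in\mathcal U$, then no $(t,n)$ with $n\ge\ell_t$ is bad.

*Recurrence.* By (10), for infinitely many $t$ the parameter stays within $\delta$ of $\theta_t$ throughout $[t,Mt]$. It then stays in one $B_{\vartheta_j}$. By (i), $\mathcal U$ is visited infinitely often.

Consider a sufficiently late visit $t$. By the first part of (10), the parameter stays in one $B_{\vartheta_j}$ for the next $2\ell_t$ steps. By (ii), more than three quarters of those steps lie in $\mathcal U$. So there is another visit $t'\in[t+\ell_t,t+2\ell_t)$. Since $(t,t'-t)$ is not bad, the average of $X_u$ over $[t,t')$ is at most $4\varepsilon$ in absolute value. Repeating from $t'$ partitions all later times into such blocks.

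Each weight sequence is nonincreasing and $O(t^{-\gamma})$. Therefore $\ell_tw_t\to0$ and $\sum_{u\ge t}\ell_u(w_u-w_{u+1})\to0$. Discarding incomplete blocks and freezing the weight on each block thus costs $o(1)$. The limit superior in the definition of negligibility is at most $4\varepsilon T$. Let $\varepsilon\to0$ along a sequence. ∎

### C. Proof of Theorem 2

*Step 1: Condition (10).* Theorem 1 gives $|\theta_{t+1}-\theta_t|\le C\alpha_t\tau_t=O(t^{1-2\gamma})$, which proves the first part. Fix $M$. Since $\Lambda=\infty$, one of two cases holds.

Suppose first that $\limsup_t\nu_t/\tau_t=\infty$. Then the second part follows from

$$\sum_{u=t}^{Mt}|\theta_{u+1}-\theta_u|\le CMt\,\alpha_t\tau_{Mt}\le CM^2\tau_t/\nu_t .$$

Otherwise, $\tau_n^{-2}\sum_{t\le n}\beta_t\nu_t^2\to\infty$ along a deterministic subsequence. Fix $\delta>0$ and $t_0$, and consider the event that the sum in (10) is at least $\delta$ for all $t\ge t_0$. On this event, Cauchy–Schwarz gives

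$$\delta^2\nu_t^2\le\frac Mt\sum_{u=t}^{Mt}|\hat I_u|^2\qquad(t\ge t_0).$$

Multiply by $\beta_t$ and sum. Since $\sum_{u/M\le t\le u}\beta_t/t\le C_M\beta_u$, we obtain

$$\frac{\delta^2}{\tau_n^2}\sum_{t=t_0}^n\beta_t\nu_t^2\le\frac{C_M}{\tau_n^2}\sum_{u\le Mn}\beta_u|\hat I_u|^2 .$$

The left side diverges along the subsequence. The right side has bounded expectation by Theorem 1. By Fatou's lemma the event has probability zero, and a countable union gives (10).

*Step 2: The critic.* For a constant $L$, put $y_t=(L\bar\mu_t,x_t)$. By (8),

$$y_{t+1}=y_t+\beta_t(H_ty_t+g_t)+(0,e_t),\qquad H_t=\begin{pmatrix}-1&0\\-\phi_t/L&A_t\end{pmatrix},\quad g_t=\begin{pmatrix}L\bar r_{t+1}\\ \bar r_{t+1}\phi_t\end{pmatrix}.$$

Let $A(\theta),H(\theta),g(\theta)$ be the stationary means. They are continuous by (1) and Lemma 3.

By (6), $x^\top A(\theta)x=-\frac12\mathbb E_\theta(\Delta\phi_t^\top x)^2$. If this vanishes, then $\phi_t^\top x$ is constant along the stationary trajectory. By mixing it is then almost surely constant, so $x=0$ by Assumption 3. Compactness makes $A(\theta)$ uniformly negative definite. For large $L$, therefore, $y^\top H(\theta)y\le-2c|y|^2$ for all $\theta$. In particular,

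$$y^*(\theta)=-H(\theta)^{-1}g(\theta)=(LJ(\theta),\omega_\theta)$$

is well defined and continuous.

The sequences $H_t-H(\theta_t)$ and $g_t-g(\theta_t)$ are almost surely negligible. To see this, replace $\phi_{t+1}$ by its mean under $\pi_{\theta_{t+1}}(\cdot|s_{t+1})$, then replace $\theta_{t+1}$ by $\theta_t$, and then condition on $\mathcal F_t$. The first and third changes are bounded martingale differences, and the second tends to zero. Lemma 3 applies entrywise to what remains.

Now fix a sample path and a window $[t,t']$ with $T\le\sum_{t\le u<t'}\beta_u\le T+1$. Define

$$z_t=y_t,\qquad z_{u+1}=z_u+\beta_u\big(H(\theta_u)z_u+g(\theta_u)\big).$$

Both the size and the total variation of $z$ on the window are at most $C_T(1+|y_t|)$. By summation by parts, the partial sums of

$$\beta_u\big[(H_u-H(\theta_u))z_u+g_u-g(\theta_u)\big]+(0,e_u)$$

are $o(1)(1+|y_t|)$ as $t\to\infty$. Gronwall's inequality gives the same bound for $\max_u|y_u-z_u|$.

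For large $u$ we have $\|\mathrm{Id}+\beta_uH(\theta_u)\|\le1-c\beta_u$. Hence $|y_{t'}|\le(e^{-cT}+o(1))|y_t|+C_T$. Applying this to consecutive windows shows that $(y_t)$ is bounded.

Since $\Pi\Omega_t\to0$, the sequence $(\hat I_t)$ is bounded too. As $\alpha_t=o(\beta_t)$, the actor moves by $o(1)$ on each window. The same comparison now gives

$$|y_{t'}-y^*(\theta_{t'})|\le e^{-cT}|y_t-y^*(\theta_t)|+o(1).$$

Every large $t'$ ends such a window. Letting $t'\to\infty$ and then $T\to\infty$, and using $\Pi\Omega_t\to0$ again, proves (T1).

*Step 3: The actor.* By (T1), replacing $\omega_t^i$ by $\omega_{\theta_t}$ changes $\hat I_t^i$ by $o(1)$. The conditional mean given $\mathcal F_t$ is then $f_{\theta_t}(s_t)$, where

$$f_\theta(s)=\int\nabla_{\theta^i}\pi_\theta(a|s)\,\phi(s,a)^\top\omega_\theta\,da .$$

By Assumption 1, this function satisfies the hypotheses of Lemma 3. So $h$ is continuous and $\hat I_t-h(\theta_t)$ is negligible.

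The interpolated actor is Lipschitz, so its shifts are precompact. For $z\in\Theta$, nonexpansiveness of the projection gives

$$|\theta_{t+1}-z|^2\le|\theta_t-z|^2+2\alpha_t(\theta_t-z)^\top\hat I_t+\alpha_t^2|\hat I_t|^2 .$$

Sum over a window of bounded actor time, and replace $\hat I_t$ by $h(\theta_t)$ using summation by parts. Every limit curve then satisfies, for $v<v'$,

$$|\theta(v')-z|^2-|\theta(v)-z|^2\le2\int_v^{v'}(\theta-z)^\top h(\theta).$$

Differentiating gives (3), and hence (T2).

Finally, $\bar r_{t+1}-J(\theta_t)$ is bounded and negligible. Using the weights $1/t$ and summing by parts, its sum over $[n/M,n]$ is $o(n)$ for each $M$. Letting $M\to\infty$ gives (T3). ∎

### D. Proof of Theorem 3

The environment sets tests of doubling length that ask alternately for positive and negative actions. No fixed policy survives them for long. A slowly alternating reward inflates the critic until the actor is fast enough to pass them all.

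*Construction.* We will choose, in order, a gain $G>0$, a positive multiple $T_0$ of ten, and $p_0\in(0,\frac12)$. Put $T_n=2^nT_0$.

There is one *idle* state, and there are *busy* states $(k,y)$ with age $k\ge1$ and score $y\ge0$. *Phase* $n\ge0$ consists of the ages $T_n\le k<T_{n+1}$. Put $m_k=(-1)^n$ in phase $n$, and $m_k=0$ for $k<T_0$.

The idle state moves to $(1,0)$ with probability $p_0$ and otherwise stays idle. At $(k,y)$ with action $a$, let $y'=y+1\{m_ka>0\}$.

- If $k$ is not the last age of a phase, the next state is $(k+1,y')$.
- If $k$ is the last age of phase $n$ and $y'\ge2T_n/3$, the phase is *passed* and the next state is $(k+1,0)$.
- Otherwise, the next state is idle.

We retain only the states reachable from idle. Let

$$z_k=(-1)^{\lfloor\sqrt k\rfloor},\qquad \chi_k=\frac{\nu_k}{2\sqrt\Lambda\,\tau_k}\in\big(0,\tfrac12\big].$$

The feature and the deterministic reward are as follows.

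| State | $\phi$ | $R$ |
|---|---|---|
| idle | $\cos a$ | $G\cos a$ |
| $(k,y)$ | $z_k+\chi_km_k\operatorname{sgn}a$ | $G(z_k-3)$ |

Start at $s_1=(1,0)$, so that age equals time until the first return to idle. Steps 1 and 2 concern this period. Their constants depend only on the stepsizes.

*Step 1: The critic grows, whatever the actions.* The partial sums of $z_t$ are $O(\sqrt t)$, so $\sum_t\beta_tz_t$ converges by summation by parts. Let $\zeta_t=\sum_{u\ge t}\beta_uz_u$. The sequence $v_t=\mu_t/G+3+\zeta_t$ obeys $v_{t+1}=(1-\beta_t)v_t+\beta_t\zeta_t$, and therefore tends to zero. Thus $\mu_t/G\to-3$.

Put $F_t=(r_{t+1}-\mu_t)\phi_t$, so that $|F_t|\le CG$. Since $z_t\phi_t\ge1/2$, there is $t_0$ such that $F_t\ge G/4$ and $\beta_t|A_t|\le1/2$ for $t\ge t_0$. Moreover,

$$\omega_t=\sum_{u<t}\beta_uF_u\Phi_{u+1,t}.\tag{12}$$

We bound the scalar products $\Phi_{u,t}$ from below. By (6), $2A_t=\phi_{t+1}^2-\phi_t^2-(\Delta\phi_t)^2$, and

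$$(\Delta\phi_t)^2\le12\cdot1\{t+1\text{ is a square}\}+3\chi_t^2+3\chi_{t+1}^2 .$$

The partial sums of $\beta_t(\phi_{t+1}^2-\phi_t^2)$ are bounded because $\beta_t$ is monotone. Also, $\sum_{j\ge2}\beta_{j^2-1}<\infty$ and $\beta_t\le C\beta_{t+1}$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\Phi_{u,t}\ge c\exp\Big(-C\sum_{k=u}^t\beta_k\chi_k^2\Big)\qquad(t_0\le u\le t).$$

By (4), the sum in the exponent is at most $\tau_t^2/(4\tau_u^2)$. Hence $\Phi_{u,t}\ge c$ whenever also $\tau_u\ge\tau_t/2$.

In (12), the terms with $u<t_0$ total at least $-CG$ by Lemma 1. All other terms are positive. Those with $\tau_u\ge\tau_t/2$ have total stepsize at least $\tau_t/2-C$. Thus, for some $t_1$ depending only on the stepsizes,

$$\omega_t\ge cG\tau_t\qquad(t\ge t_1).\tag{13}$$

*Step 2: The actor passes every phase.* The EPG in a busy state is

$$\hat I_t=\sqrt{2/\pi}\,e^{-\theta_t^2/2}\chi_tm_t\omega_t .$$

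By (13) and $\alpha_t\nu_t=1/t$, we have $m_t\alpha_t\hat I_t\ge c_2G/t$ for $t\ge\max(t_1,T_0)$, with $c_2>0$. Set $G=100/c_2$, and require $T_0\ge t_1$.

During the first tenth of phase $n$, these increments total more than $4$. Therefore $\theta_t=2(-1)^n$ for the remaining $9T_n/10$ steps. Each of those steps scores independently with probability greater than $0.97$. By Hoeffding's inequality, the phase, once reached, is failed with probability at most $e^{-T_n/18}$.

Choose $T_0$ so that $\sum_ne^{-T_n/18}<\varepsilon$. With probability at least $1-\varepsilon$, all phases are passed. On that event, the age tends to infinity, (13) holds forever, and the actor alternates between the endpoints. The average reward tends to $-3G$.

*Step 3: Every fixed policy is geometrically ergodic.* Fix $\theta$. In one of any two consecutive phases $n,n+1$, each step scores with probability at most $1/2$. By Hoeffding's inequality, both are passed with probability at most $e^{-T_n/18}$.

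Let $\sigma$ be the number of steps needed to reach idle. From a state of age $k<T_n$, we have $\mathbb P(\sigma>4T_n)\le e^{-T_n/18}$. Since $\sum_ne^{8T_n/200-T_n/18}<\infty$, the function $V_\theta(s)=\mathbb E[e^{\sigma/200}\,|\,s_1=s]$ satisfies $\sup_\theta V_\theta(s)<\infty$ for each $s$. This bound does not depend on $p_0$. Off the idle state, $P_\theta V_\theta=e^{-1/200}V_\theta$. At the idle state, $P_\theta V_\theta\le\sup_\theta V_\theta(1,0)$.

We use the following case of Baxendale's theorem [15, Theorem 1.1]. Suppose a state $o$ has $P(o,o)\ge1/2$, and a finite $V\ge1$ satisfies $PV(o)\le b$ and $PV\le\lambda_0V$ off $o$, where $\lambda_0<1$. Then $P$ has a unique invariant law $\rho$, and $\|P^n(s,\cdot)-\rho\|_{\rm TV}\le CV(s)\lambda^n$, with $C$ and $\lambda<1$ depending only on $b,\lambda_0$.

This proves Assumption 2 and (a). Assumption 3 holds because $\phi=\cos a$ is nonconstant at the idle state. Assumptions 1 and 4 are immediate.

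*Step 4: The ODE.* The stationary probability of being busy is at most $p_0\sup_\theta\mathbb E[\sigma\,|\,s_1=(1,0)]=O(p_0)$. Also, the variance of $\cos a$ is bounded below on $\Theta$. Hence, as $p_0\to0$, uniformly in $\theta$,

$$J(\theta)\to Ge^{-1/2}\cos\theta,\qquad \omega_\theta=\frac{\operatorname{Cov}_\theta(R,\phi)}{\frac12\mathbb E_\theta(\Delta\phi_t)^2}\to G,\qquad h(\theta)\to-Ge^{-1/2}\sin\theta .$$

For small $p_0$, all maximizers of $J$ lie in $[-\frac12,\frac12]$, and $h(\theta)\operatorname{sgn}\theta\le-c$ for $\frac12\le|\theta|\le2$. This proves (b). We also have $\min_\theta J(\theta)>-G$, which together with Step 2 proves (c). ∎

### E. Proof of Corollary 1

We have $\tau_n^2/2\le\sum_{t\le n}\beta_t\tau_t\le\tau_n^2$. Hence $\Lambda=\infty$ if $\nu_t^2/\tau_t\to\infty$, and $\Lambda<\infty$ if $\nu_t^2=O(\tau_t)$.

In the given family, $\sum_t\alpha_t=\infty$ forces $\nu_t=O(\log t)$. If $a<1$, then $\tau_t$ grows polynomially, so $\Lambda<\infty$. Otherwise, Assumption 5 forces $a=b=1$ and $a'<b'\le1$. Then $\nu_t^2/\tau_t\asymp(\log t)^{a'+2b'-1}$, and Theorems 2 and 3 give the equivalence. Finally, $a'+2b'>1$ and $a'<b'$ imply $b'>1/3$, which gives the bound on $\sum_{t\le n}\alpha_t$. ∎

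## VI. Conclusions

Under Assumptions 1–5, geometric ergodicity of each fixed policy guarantees that networked actor-critic tracks its ODE exactly when $\Lambda=\infty$. The boundary depends on both stepsizes, because the critic can grow during an excursion and accelerate the actor. Pure power laws therefore need a further hypothesis, while sparse slowdowns of the actor restore the guarantee. The negative result is a worst-case statement and does not assert that the system simulated in [1] is unstable. The corresponding boundary for unbounded features, such as critics quadratic in the action, is not determined here.
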